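# Location M-estimators with an arbitrary initial covariance estimator: asymptotic normality and high breakdown point in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä (1992) showed that, in fixed dimension and at a symmetric distribution, a location M-estimator computed after scaling with a covariance estimator has the same normal limit for every consistent covariance estimator. For positive, piecewise smooth weight functions we prove an expansion that extends this to a dimension $p$ growing at any rate with the sample size $n$. The standardized observations must have a tight radius and directions that satisfy a moment condition, but need not be elliptical. The covariance estimator may be any function of the data whose eigenvalues, relative to its target, stay away from $0$ and $\infty$, with all but $o(\min(n,p))$ of them tending to one. It enters only through an explicit drift, which vanishes under symmetry. Linear combinations are asymptotically normal under a further invariance condition or a sharp rate condition. For elliptical distributions and regular scale mixtures with independent components, with $p\to\infty$ and $p/n\to0$, one reweighting step makes consistency of a bounded initial estimator unnecessary, and symmetry is unnecessary if $p^2/n\to\infty$. This gives an affine equivariant estimator with breakdown point at least $\lfloor (n-p+1)/2\rfloor/n$ that is fully efficient at the normal distribution when $p\to\infty$ and $p/n\to0$.

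## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector $X=\mu+BZ$ in $\mathbb R^p$ with distribution $P$. The location $\mu$ is to be estimated, and the scatter matrix $\Sigma=BB^T$ is unknown. The standard example is a spherically symmetric $Z$.

Lopuhaä (1992) proposed to compute a robust covariance estimator $C_n$ first, and then to take the location M-estimator $t_n$ in the metric given by $C_n$. By his Theorem 4.1, $t_n$ has at least the breakdown point of $C_n$. By his Theorem 3.2, if $P$ is symmetric, $t_n$ has a normal limit that is the same for every consistent $C_n$. Nothing has to be known about how $C_n$ is computed or how fast it converges. This is valuable because high breakdown covariance estimators solve nonconvex problems and are hard to analyse.

That theorem concerns a fixed dimension. So do its extension to structured linear models [Lopuhaä (2023)] and the limit theorems for the minimum covariance determinant (MCD) and Stahel–Donoho estimators [Cator and Lopuhaä (2012), Zuo, Cui and He (2004)]. For growing dimension there are results on regression M-estimators [Smucler (2016)], on monotone M-estimators of scatter [Couillet, Pascal and Silverstein (2015)] and on the spatial median [Li and Xu (2022)]. Closest to the present work are expansions of Hettmansperger–Randles type location estimators [Yan, Feng and Zhang (2025), Zhao, Feng and Wang (2026)]. These are tied to the particular scatter estimators used there. We know of no result in growing dimension that leaves $C_n$ arbitrary.

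The difficulty is that $C_n$ has $p(p+1)/2$ entries, which may depend on the data in any way. The obstacle is real. We show that an estimator $C_n$ that is consistent in operator norm can move a coordinate of $t_n$ by an unbounded number of standard errors, even for normal data.

Our main result, Theorem 3.1, is that the vector $t_n$ nevertheless keeps its linear expansion, with a remainder of smaller norm than the leading term. No relation between $p$ and $n$ is required, and $C_n$ need only be bounded and correct in most directions. Without symmetry, the theorem gives a necessary and sufficient condition for the expansion to hold. The price is some smoothness of the weight function and a moment condition on the directions of the observations, which is void in fixed dimension.

Section 2 contains the definition and the assumptions. In Section 3 we prove the expansion and the asymptotic normality of linear combinations. In Section 4 we construct affine equivariant initial estimators for $p=o(n)$ and show when consistency and symmetry can be dropped. Section 5 treats the breakdown point.

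## 2. Definition

Write $\|x\|_A=(x^TAx)^{1/2}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms.

**DEFINITION 2.1** [Lopuhaä (1992)]. Let $C_n$ be a positive definite matrix computed from the sample. Then $t_n$ is any measurable minimizer of
$$\sum_{i=1}^n\rho\big(\|X_i-t\|_{C_n^{-1}}\big).$$

The function $\rho$ is fixed and satisfies:

**(R)** $\rho$ is even and unbounded, with $\rho(0)=0$. Its derivative $\psi$ is nondecreasing on $(0,y_0)$ and nonincreasing on $(y_0,\infty)$ for some $y_0>0$. The weight function $u(y)=\psi(y)/y$ is positive and continuous on $[0,\infty)$ and continuously differentiable outside a finite set $D_u$. Moreover, $(1+y)u(y)+(1+y)^2|u'(y)|$ is bounded.

We put $u'=0$ on $D_u$. Positivity of $u$ and the conditions on $u'$ are our additions; Lopuhaä assumes bounded variation of $u$ instead. Huber's function and $\rho(y)=\frac12\log(1+y^2/\eta)$ satisfy (R).

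The dimension, $P$, $\mu$ and $B$ may depend on $n$. Put
$$Z_i=B^{-1}(X_i-\mu)=R_i\theta_i,\qquad A_n=B^TC_n^{-1}B,\qquad T_n=B^{-1}(t_n-\mu),\qquad m=\min(n,p),$$
where $R_i=\|Z_i\|$, and $\theta_i=0$ if $Z_i=0$. Then $T_n$ minimizes $\sum_i\rho(\|Z_i-t\|_{A_n})$. We assume:

**(P)** The distributions of $R$ are tight. There are $q>2$ and $\kappa\ge1$ such that $E|\sqrt p\,v^T\theta|^q\le\kappa$ for all $n$ and all unit vectors $v$.

**(C1)** $\|A_n\|+\|A_n^{-1}\|=O_P(1)$.

**(C2)** For each $\eta>0$, the number of eigenvalues of $A_n$ outside $[1-\eta,1+\eta]$ is $o_P(m)$.

Tightness of $R$ fixes the scale of $\Sigma$. In the normal model we take $Z\sim N(0,I/p)$. The standardized sample mean then has norm of order $n^{-1/2}$, and its coordinates have standard error $(np)^{-1/2}$.

No moments of $R$ are assumed. The condition on $\theta$ holds for every elliptical distribution, but it excludes a fixed mass concentrated in a few directions as $p\to\infty$. For fixed $p$, (C1) and (C2) together mean that $C_n$ is consistent for $\Sigma$. For growing $p$ they are weaker than consistency in operator norm.

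Define
$$g(z,A)=u(\|z\|_A)z,\qquad b(A)=Eg(Z,A),\qquad G_n=\frac1n\sum_i g(Z_i,I)-b(I),$$
$$\beta=Eu(R),\qquad \Lambda=\beta I+E\big[Ru'(R)\theta\theta^T\big].$$
If $P$ is symmetric about $\mu$, then $b(A)=0$ for every $A$. To include the classical case we use:

**(F)** $p$, $P$, $\mu$ and $B$ do not depend on $n$. The function $t\mapsto E\{\rho(\|Z-t\|)-\rho(R)\}$ has its unique minimum at $0$, $\Pr(R\in D_u)=0$, and $\Lambda$ is nonsingular.

Under (F), condition (P) is automatic.

## 3. Asymptotic normality

Let $\mathbb P_n$ be the empirical measure of the $Z_i$, and let $\varepsilon_i$ be independent random signs. The sign $\lesssim$ hides constants that do not depend on $n$ or $p$. Besides the usual symmetrization inequality we use three facts.

(a) If $\varphi_i$ is $\ell_i$-Lipschitz and $S\subset\mathbb R^n$ is bounded, then $E\sup_{x\in S}\sum\varepsilon_i\varphi_i(x_i)\le E\sup_{x\in S}\sum\varepsilon_i\ell_ix_i$.

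(b) If $S$ lies in the ball of radius $\varsigma$ about $0$, then $W=\sup_{x\in S}\sum\varepsilon_ix_i$ satisfies $\Pr(W\ge EW+y)\le\exp(-y^2/8\varsigma^2)$.

(c) Let $\xi\in\mathbb R^p$ be centred with identity covariance, $\|\xi\|^2\le\kappa'p$ and $\sup_{\|v\|=1}E|v^T\xi|^q\le\kappa'$, where $q>2$. For $n\ge2p$ independent copies,
$$\Big\|\frac1n\sum\xi_i\xi_i^T-I\Big\|\le c_1(p/n)^{c_2}$$
with probability at least $1-1/p$. Here $c_1,c_2>0$ depend only on $q$ and $\kappa'$.

For (a) and (b) see Theorems 11.6 and 6.10 in Boucheron, Lugosi and Massart (2013). Fact (c) follows from Theorem 1 in Tikhomirov (2018).

Put
$$\Gamma=\frac mn\Big\|\sum_i\theta_i\theta_i^T\Big\|,\qquad \omega_n(\eta)=\frac pn\max_{|J|\le\eta n}\Big\|\sum_{i\in J}\theta_i\theta_i^T\Big\|.$$

**LEMMA 3.1.** *Under (P), $E\Gamma\lesssim1$. If also $p/n\to0$, then $\omega_n(\eta_n)=o_P(1)$ whenever $\eta_n=o_P(1)$.*

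PROOF. Let $\xi=\sqrt p\,\varepsilon\theta$ and $\kappa_0=\kappa^{2/q}$, so that $E\xi\xi^T\le\kappa_0I$. Let $U$ be an independent vector of random signs and put $\zeta=(\kappa_0I-E\xi\xi^T)^{1/2}U$. Fact (c) applies to $U$ and to $(\xi\pm\zeta)/\sqrt{\kappa_0}$. Also
$$\xi\xi^T=\tfrac12(\xi+\zeta)(\xi+\zeta)^T+\tfrac12(\xi-\zeta)(\xi-\zeta)^T-\zeta\zeta^T.$$
Hence, for $n\ge2p$, with probability at least $1-3/p$,
$$\Big\|\frac1n\sum\xi_i\xi_i^T-E\xi\xi^T\Big\|\lesssim(p/n)^{c_2}.\tag{3.1}$$
Since always $\Gamma\le p$, this gives $E\Gamma\lesssim1$ for $n\ge2p$. For $n<2p$, enlarge the sample to size $2p$, which can only increase $\|\sum\theta_i\theta_i^T\|$.

The second claim is trivial for bounded $p$, because $\omega_n(\eta)\le p\eta$. By passing to subsequences we may therefore assume $p\to\infty$. For any $y>0$,
$$\omega_n(\eta)\le\eta y^2+\sup_{\|v\|=1}\frac1n\sum_i\big\{(v^T\xi_i)^2-\min((v^T\xi_i)^2,y^2)\big\}.$$
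The averages of both terms in braces are uniformly within $o_P(1)$ of their expectations. For the first this is (3.1). For the second, symmetrization and (a) bound the expected deviation by a multiple of $y\sqrt{p/n}$. Thus $\omega_n(\eta_n)\le\kappa y^{2-q}+o_P(1)$, and $y$ is arbitrary. □

Let $\mathcal A(K)$ be the set of symmetric matrices with $K^{-1}I\le A\le KI$, where $K>1$. Let $\mathcal A(K,\delta)$ consist of those with at most $\delta m$ eigenvalues outside $[1-\delta,1+\delta]$. Under (C1) and (C2) there is a sequence $\delta_n\to0$ such that $\liminf_n\Pr\{A_n\in\mathcal A(K,\delta_n)\}$ tends to one as $K\to\infty$. We may thus fix $K$ in the proofs, and constants may depend on it.

Write $\Delta=A-I$. For $A\in\mathcal A(K,\delta)$, the matrix $\Delta$ is the sum of a matrix of norm at most $\delta$ and a matrix of norm at most $K$ and rank at most $\delta m$. Therefore
$$\frac1n\sum_i|\theta_i^T\Delta\theta_i|\le\delta(1+K\Gamma).\tag{3.2}$$
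Put $\phi_i(x)=R_iu(R_i\sqrt x)$. By (R), these functions are bounded and Lipschitz on $[1/K,K]$, uniformly in $R_i$. Consequently, on $\mathcal A(K)$,
$$g(Z_i,A)-g(Z_i,I)=h_i(A)\theta_i,\qquad h_i(A)=\phi_i(1+\theta_i^T\Delta\theta_i)-\phi_i(1),$$
with $|h_i(A)|\lesssim|\theta_i^T\Delta\theta_i|\lesssim1$.

Finally, let $\varphi_i$ be $\ell_i$-Lipschitz. Conditionally on the data, (a) and the Cauchy–Schwarz inequality give
$$E_\varepsilon\sup_{\|\Delta\|_F\le r}\sum_i\varepsilon_i\varphi_i(\theta_i^T\Delta\theta_i)\,v^T\theta_i
\le rE_\varepsilon\Big\|\sum_i\varepsilon_i\ell_i|v^T\theta_i|\theta_i\theta_i^T\Big\|_F
\le r\Big(\sum_i\ell_i^2(v^T\theta_i)^2\Big)^{1/2}.\tag{3.3}$$

The next lemma is the key step. It replaces the equicontinuity argument of fixed dimension, and it never counts the parameters of $A$.

**LEMMA 3.2.** *Assume (R) and (P), and let $\delta_n\to0$. For every sequence of dimensions,*
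$$E\sup_{A\in\mathcal A(K,\delta_n)}\big\|\mathbb P_ng(\cdot,A)-b(A)-G_n\big\|=o(n^{-1/2}).$$
*With the supremum taken over $\mathcal A(K)$, the expectation is $O(n^{-1/2})$.*

PROOF. By symmetrization it suffices to show that $EW=o(\sqrt n)$, where
$$W=\sup_A\Big\|\sum_i\varepsilon_ih_i(A)\theta_i\Big\|.$$
Along subsequences, either $p/n$ stays away from zero or it tends to zero.

In the first case $n/m$ is bounded, and (3.2) gives
$$W^2\le\frac nm\Gamma\sup_A\sum_ih_i(A)^2\lesssim n\delta_n\Gamma(1+\Gamma).$$
Hence $EW\lesssim\sqrt{n\delta_n}$.

In the second case $m=p$ eventually, and $\|\Delta\|_F^2\lesssim\delta_np$. For a unit vector $v$ let $W_v=\sup_A\sum_i\varepsilon_ih_i(A)v^T\theta_i$. By (3.3),
$$E_\varepsilon W_v\lesssim\sqrt{\delta_np}\,\sqrt{n\Gamma/p}=\sqrt{n\delta_n\Gamma}.$$
Let $\varsigma^2=\sup_{v,A}\sum_ih_i(A)^2(v^T\theta_i)^2$. By (3.2), for each $A$ at most $n\sqrt{\delta_n}(1+K\Gamma)$ indices have $|\theta_i^T\Delta\theta_i|>\sqrt{\delta_n}$. Treating these indices separately gives
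$$\frac pn\varsigma^2\lesssim\delta_n\Gamma+\omega_n\big(\sqrt{\delta_n}(1+K\Gamma)\big)=o_P(1).$$
Also $p\varsigma^2/n\lesssim\Gamma$. So $\varsigma\sqrt{p/n}$ is bounded in $L_2$ and hence tends to zero in $L_1$.

Take a $1/2$-net of the unit sphere with at most $5^p$ points. Then $W$ is at most twice the maximum of $W_v$ over the net. By (b) and a union bound,
$$E_\varepsilon W\lesssim\sqrt{n\delta_n\Gamma}+\varsigma\sqrt p.$$
Taking expectations proves the first claim. For the second, repeat the argument with the bounds $|h_i|\lesssim1$, $\|\Delta\|_F^2\lesssim p$ and $\varsigma^2\lesssim n\Gamma/p$. □

Write $d_i=\|X_i-t_n\|_{C_n^{-1}}$ and $\bar u_n=n^{-1}\sum_iu(d_i)$. We linearize by reading the estimating equation as a weighted mean, as is customary for the spatial median; see, for example, Li, Wang, Yao and Zhou (2019).

**LEMMA 3.3.** *Assume (R), (P) and (C1). Then $\|T_n\|=O_P(1)$ and $1/\bar u_n=O_P(1)$. If $p\to\infty$, then $\|T_n\|=o_P(1)$, the minimizer is unique with probability tending to one, and*
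$$\big\|\bar u_nT_n-\mathbb P_ng(\cdot,A_n)\big\|=O_P\big(m^{-1}\|T_n\|+m^{-1/2}\|T_n\|^2\big).\tag{3.4}$$
*If (C2) also holds, then $\bar u_n-\beta=o_P(1)$.*

PROOF. Let $A=A_n\in\mathcal A(K)$ and let $t$ be any minimizer. The bound on $t$ follows Lemma 4.1 of Lopuhaä (1992). His Lemma 2.1 states that
$$|\rho(\|x+y\|)-\rho(\|x\|)|\le\rho(\|y\|)+c_0,\qquad c_0=y_0\psi(y_0).$$
Hence $\rho(\|Z_i-t\|_A)-\rho(\|Z_i\|_A)$ is always at least $-\rho(\|t\|_A)-c_0$. If $\|Z_i\|_A\le r$, it is at least $\rho(\|t\|_A)-2\rho(r)-c_0$.

For a large fixed $r$, at least three quarters of the points satisfy $\|Z_i\|_A\le r$, with probability tending to one. Since the sum of the differences is not positive, $\rho(\|t\|_A)\le4\rho(r)+2c_0$. Thus $\|t\|\lesssim1$. Positivity of $u$ then gives $1/\bar u_n\lesssim1$.

Now let $p\to\infty$, and write $u_i(t)=u(\|Z_i-t\|_A)$. The estimating equation $\sum_iu_i(t)(Z_i-t)=0$ reads
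$$\bar u_nt=\mathbb P_ng(\cdot,A)+\frac1n\sum_ik_i\theta_i,\qquad k_i=R_i\{u_i(t)-u_i(0)\}.$$
For bounded $t$, every $y$ between $\|Z_i-t\|_A$ and $\|Z_i\|_A$ satisfies $1+R_i\lesssim1+y$. So $|u'(y)|\lesssim(1+R_i)^{-2}$. Also
$$\big|\|Z_i-t\|_A-\|Z_i\|_A\big|\le\frac{\|t\|_A^2+2R_i|\theta_i^TAt|}{\|Z_i\|_A}.$$
It follows that $|k_i|\lesssim\|t\|^2+|\theta_i^TAt|$. For any numbers $c_i$,
$$\Big\|\frac1n\sum c_i\theta_i\Big\|^2\le\frac\Gamma m\cdot\frac1n\sum c_i^2,\qquad\frac1n\sum(\theta_i^TAt)^2\le\frac\Gamma m\|At\|^2.\tag{3.5}$$
This proves (3.4). It also gives $\|\mathbb P_ng(\cdot,A)\|=O_P(m^{-1/2})$, so all minimizers tend to zero uniformly.

If $t$ and $t'$ are minimizers, then
$$\frac1n\sum_iu_i(t)\,(t-t')=\frac1n\sum_i\{u_i(t)-u_i(t')\}(Z_i-t').$$
Since $(1+R_i)|u_i(t)-u_i(t')|\lesssim\|t-t'\|$, (3.5) bounds the norm of the right side by a multiple of $\|t-t'\|\{(\Gamma/m)^{1/2}+\|t'\|\}$. Hence $t=t'$ with probability tending to one.

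Finally, $|u_i(t)-u(R_i)|\lesssim\|t\|+|\theta_i^T\Delta\theta_i|$. The last claim follows from (3.2) and the law of large numbers. □

**THEOREM 3.1.** *Assume (R), (P) and (C1).*

(i) *If $p\to\infty$, at any rate, then $\|T_n\|=O_P(n^{-1/2}+\|b(A_n)\|)$.*

(ii) *Assume also (C2), and either $p\to\infty$ or (F). Then*
$$\big\|T_n-\Lambda^{-1}\{G_n+b(A_n)\}\big\|=o_P\big(n^{-1/2}+\|b(A_n)\|\big).\tag{3.6}$$
*Consequently,*
$$\sqrt n\,\big\|T_n-\Lambda^{-1}G_n\big\|\to0\quad\text{in probability}\tag{3.7}$$
*if and only if $\sqrt n\|b(A_n)\|\to0$ in probability. In particular, (3.7) holds whenever $P$ is symmetric about $\mu$. If $p\to\infty$, then $\Lambda$ may be replaced by $\beta I$.*

PROOF. As $g(\cdot,I)$ is bounded, $\|G_n\|=O_P(n^{-1/2})$. Part (i) follows from (3.4) and the second claim of Lemma 3.2.

Under (C2), Lemma 3.2 gives
$$\|\mathbb P_ng(\cdot,A_n)-G_n-b(A_n)\|=o_P(n^{-1/2}).$$
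So (3.6) follows once we show that
$$\|\Lambda T_n-\mathbb P_ng(\cdot,A_n)\|=o_P(\|T_n\|),\tag{3.8}$$
with $\Lambda$ and $\Lambda^{-1}$ bounded.

Suppose $p\to\infty$. By (P), $\beta$ is bounded away from zero and $\|\Lambda-\beta I\|\lesssim1/p$. Then (3.8) follows from Lemma 3.3.

Suppose (F). The function $\rho(\|z-t\|_A)-\rho(\|z\|_A)$ is continuous in $(t,A)$, and bounded uniformly in $z$ on compact sets of $(t,A)$. The uniform law of large numbers, $A_n\to I$ and uniqueness of the minimum give $T_n\to0$ in probability. The map $z\mapsto g(z,A)$ is Lipschitz, uniformly over $\mathcal A(K)$. Its Jacobian $J(z,A)$ is continuous at $(z,I)$ when $\|z\|\notin D_u$, and $EJ(Z,I)=\Lambda$. Hence
$$\sup_{0<\|t\|\le\eta,\ \|A-I\|\le\eta}\frac{\|g(Z-t,A)-g(Z,A)+J(Z,I)t\|}{\|t\|}$$
is bounded and tends to zero almost surely as $\eta\downarrow0$. Averaging over the sample and using the estimating equation gives (3.8).

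The equivalence is immediate from (3.6). □

Under (F) and symmetry, (3.7) gives the normal limit in Theorem 3.2 of Lopuhaä (1992). Part (i) shows that, under symmetry and for $p\to\infty$, the rate $n^{-1/2}$ needs no consistency at all.

A single linear combination has standard error of order $(np)^{-1/2}$, so (3.7) does not yet determine its distribution. Call a sequence of unit vectors $a$ *balanced* if there are compact groups $\mathcal G$ of orthogonal matrices, leaving the distribution of $Z$ invariant, whose Haar averages satisfy
$$\Big\|\int_{\mathcal G}Qaa^TQ^T\,dQ\Big\|\lesssim1/p.$$
Every $a$ is balanced if $Z$ is spherical, or invariant under signed permutations, because the integral then equals $I/p$. If $Z$ only has exchangeable coordinates, $a$ is balanced when $\sum_ja_j$ is bounded. This includes the coordinate vectors.

**THEOREM 3.2.** *Assume (R), (P), (C1), (C2) and $p\to\infty$. Let $a$ be unit vectors for which $\sigma^2=p\operatorname{Var}(\psi(R)a^T\theta)$ is bounded away from zero. Suppose that one of the following holds.*

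(i) *$C_n$ is affine equivariant, $a$ is balanced, and $\sqrt n\|b(A_n)\|=o_P(1)$.*

(ii) *$P$ is symmetric about $\mu$, $p\le n$, and $\|A_n-I\|_F=o_P(1)$.*

*Then $\sqrt{np}\,\beta\,a^TT_n/\sigma$ converges in distribution to $N(0,1)$. With $c=B^{-T}a$, so does*
$$\frac{\big(\sum_iu(d_i)\big)\,c^T(t_n-\mu)}{\big\{\sum_iu(d_i)^2\,(c^T(X_i-t_n))^2\big\}^{1/2}}.\tag{3.9}$$

PROOF. By (P) and Lyapunov's theorem, $\sqrt{np}\,a^TG_n/\sigma$ is asymptotically standard normal. It remains to show that $a^T(T_n-G_n/\beta)=o_P((np)^{-1/2})$.

(i) Let $e_n=T_n-G_n/\beta$ when the minimizer is unique, and $e_n=0$ otherwise. By Theorem 3.1 there are $\eta_n\to0$ such that the event $\mathcal E=\{\|e_n\|\le\eta_n/\sqrt n\}$ has probability tending to one. By equivariance, $Qe_n$ has the same distribution as $e_n$ for every $Q\in\mathcal G$. Therefore
$$E\big[(a^Te_n)^21_{\mathcal E}\big]=E\Big[e_n^T\Big(\int Qaa^TQ^TdQ\Big)e_n1_{\mathcal E}\Big]\lesssim\frac{\eta_n^2}{np}.$$

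(ii) Here $\|T_n\|=O_P(n^{-1/2})$ and $m=p$. So (3.4) gives
$$\bar u_na^TT_n=a^TG_n+\frac1n\sum_ih_i(A_n)a^T\theta_i+o_P\big((np)^{-1/2}\big).\tag{3.10}$$
By symmetry, replacing $Z_i$ by $\varepsilon_iZ_i$ does not change the distribution of the sample, and $h_i$ is even in $Z_i$. Apply (3.3) with $v=\pm a$. The supremum over $\|\Delta\|_F\le r_n$ of the absolute value of the middle term has expectation $\lesssim r_n(np)^{-1/2}$. Take $r_n\to0$ slowly.

For (3.9), write
$$\sqrt p\,u(d_i)a^T(Z_i-T_n)=\sqrt p\,\psi(R_i)a^T\theta_i+\{h_i(A_n)+k_i\}\sqrt p\,a^T\theta_i-u(d_i)\sqrt p\,a^TT_n.$$
The numbers $|h_i(A_n)+k_i|$ are uniformly $O_P(1)$, and their average is $o_P(1)$. By Hölder's inequality and (P), the second term has mean square $o_P(1)$ over $i$. So does the third.

The first term has mean square $\sigma^2+p(a^Tb(I))^2+o_P(1)$. In case (ii), $b(I)=0$. In case (i), $b(I)$ is fixed by $\mathcal G$, so $p(a^Tb(I))^2\lesssim\|b(I)\|^2\lesssim1/p$. Together with $\bar u_n-\beta=o_P(1)$, this proves the last claim. □

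The next result shows that the rate in (ii) is sharp and that equivariance cannot be removed from (i).

**PROPOSITION 3.1.** *Let $Z\sim N(0,I/p)$, with $p\to\infty$ and $p/n\to0$. Assume (R), $1\notin D_u$ and $u'(1)\ne0$. Let $\delta_n\to0$ with $\liminf\delta_n\sqrt p>0$, and let $a$ be unit vectors. There is a function $C_n$ of the sample with $\|A_n-I\|\le\delta_n$, and hence $\|A_n-I\|_F\le\delta_n\sqrt p$, for which*
$$\sqrt{np}\,a^TT_n=\xi_n+\delta_n\sqrt p\,\zeta_n.$$
*Here $\xi_n\to N(0,1)$ in distribution, and $\liminf_n\Pr(\zeta_n>\eta)\to1$ as $\eta\downarrow0$.*

PROOF. Let $c_i=a^T\theta_i$ and $M=\sum_ic_i\theta_i\theta_i^T$. Choose
$$A_n=I+\delta_n\operatorname{sign}(u'(1))\operatorname{sign}(M),$$
where the sign is applied to the eigenvalues of $M$. Conditions (C1) and (C2) hold, so (3.10) is valid, with $\bar u_n\to u(1)$.

Let $\ell_i$ be the Lipschitz constant of $\phi_i(x)-xu'(1)/2$ on $[1-\delta_n,1+\delta_n]$. It is bounded, depends only on $R_i$, and tends to zero in probability. Using (3.3) as in the previous proof, with $r=\delta_n\sqrt p$, we get
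$$\sum_ih_i(A_n)c_i=\tfrac12|u'(1)|\,\delta_n\|M\|_*+o_P(\delta_n\sqrt n).$$
It remains to show that $\|M\|_*/\sqrt n$ is bounded away from zero in probability.

We have $\|M\|_F^2=\sum_ic_i^2+\sum_{i\ne j}c_ic_j(\theta_i^T\theta_j)^2$. The first sum is $(1+o_P(1))n/p$. By sign symmetry and Hölder's inequality, the second has second moment $\lesssim n^2/p^4$. Averaging over signs also gives
$$E\operatorname{tr}M^4\le3\sum_{i,j}E\big[c_i^2c_j^2(\theta_i^T\theta_j)^2\big]\lesssim n^2/p^3.$$
Hölder's inequality in the form $\|M\|_*\ge\|M\|_F^3/(\operatorname{tr}M^4)^{1/2}$ finishes the proof. □

The shift is positive and does not vanish, so $\liminf E\arctan(\sqrt{np}\,a^TT_n)>0$, and the limit is not $N(0,1)$. If $\delta_n\sqrt p\to\infty$, the statistic diverges although $C_n$ is consistent in operator norm. Since $\delta_n$ may tend to zero arbitrarily slowly, no rate can be added to (3.7).

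## 4. The initial estimator

We now specialize to the following model, with $p\to\infty$.

**(M)** $Z=sY/\sqrt p$, where $s>0$ is independent of $Y$. The distribution of $s$ converges weakly to a distribution $F$ on $(0,\infty)$ whose unique median is $1$. Either $Y$ is uniform on the sphere of radius $\sqrt p$, or $Y$ has independent coordinates with mean $0$, variance $1$, and fourth moments and densities bounded by a constant $\kappa_1$.

The first case is the elliptical model. In the second, the coordinates may be skewed. The value $1$ of the median is only a normalization of $\Sigma$.

In both cases, for unit $v$ and symmetric $D$,
$$E(v^TY)^4\lesssim1,\qquad\operatorname{Var}(Y^TDY)\lesssim\|D\|_F^2,\qquad\Pr(\|Y\|^2<p/2)\le e^{-p/(8\kappa_1)}.\tag{4.1}$$
For independent coordinates the last bound follows from $Ee^{-\lambda Y_j^2}\le e^{-\lambda+\lambda^2\kappa_1/2}$ with $\lambda=1/(2\kappa_1)$. Hence $R$ converges in distribution to $F$, and (P) holds with $q=4$.

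**LEMMA 4.1.** *Under (R) and (M), $\|b(A)\|\lesssim1/p$ uniformly over $A\in\mathcal A(K)$.*

PROOF. Put $\phi(x)=su(s\sqrt x)$ and $\tau=\operatorname{tr}A/p$. On $[1/(2K),\infty)$, the function $\phi$ is bounded and Lipschitz, uniformly in $s$. Since $EY=0$,
$$v^Tb(A)=p^{-1/2}E\big[\{\phi(Y^TAY/p)-\phi(\tau)\}\,v^TY\big].$$
On $\{\|Y\|^2\ge p/2\}$, the Cauchy–Schwarz inequality and (4.1) bound the contribution by a multiple of $p^{-3/2}\|A\|_F\lesssim1/p$. The complement has exponentially small probability, and there both $g(Z,A)$ and $\phi(\tau)Y/\sqrt p$ are bounded. □

So symmetry is not needed in (3.7) when $p^2/n\to\infty$. This threshold is sharp. Take $s=1$ and identically distributed coordinates with $|Y_j|\le y_1$ and $EY_j^3\ne0$. Let $u(y)=3y_1^2-y^2$ for $y\le y_1$, with $\psi$ constant beyond $y_1$. Then $\|b(I)\|=|EY_1^3|/p$. By Theorem 3.1, (3.7) fails for $C_n=\Sigma$ unless $p^2/n\to\infty$.

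Let $h=\lfloor(n+p+1)/2\rfloor$. Given weights $w_i$, define
$$\bar X_w=\frac{\sum w_iX_i}{\sum w_i},\qquad V_n=\sum_iw_i(X_i-\bar X_w)(X_i-\bar X_w)^T,\qquad C_n=\hat s^2V_n,\tag{4.2}$$
where $\hat s$ is the $h$th smallest of the distances $\|X_i-\bar X_w\|_{V_n^{-1}}$. The next theorem is related to the stability conditions of algorithmic robust statistics, which control all large subsamples at once [Diakonikolas and Kane (2023)].

**THEOREM 4.1.** *Assume (M), $p\to\infty$ and $p/n\to0$. Let $w_i\in[0,1]$ be arbitrary functions of the sample with $\sum w_i\ge n/2$ and $\max_iw_iR_i^2=O_P(1)$. Then the estimator (4.2) satisfies (C1) and (C2).*

PROOF. The densities of $v^TY$ are bounded uniformly over unit vectors $v$. For independent coordinates the bound is $\sqrt2\kappa_1$ [Rudelson and Vershynin (2015), Theorem 1.2]. Slabs have Vapnik–Chervonenkis dimension $O(p)$, so their empirical frequencies converge uniformly at rate $\sqrt{p/n}$ [Vershynin (2018), Theorem 8.3.23]. Since $s$ and $1/s$ are tight, there is an $\eta>0$ such that, with probability tending to one, for all unit $v$ and all real $y$,
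$$\mathbb P_n\{|\sqrt p\,v^TZ-y|\le\eta\}\le\tfrac14,\qquad\mathbb P_n\{|\sqrt p\,v^TZ|>1/\eta\}\le\tfrac14.\tag{4.3}$$

Let $\bar Z$ be the weighted mean of the $Z_i$, and put
$$S=\frac pn\sum w_iZ_iZ_i^T,\qquad S_0=\frac pn\sum w_i(Z_i-\bar Z)(Z_i-\bar Z)^T,\qquad\tau=\frac{\operatorname{tr}S}p.$$
By (4.3), $S\ge S_0\ge\eta^2I/4$. Also $\|S\|\le\Gamma\max_iw_iR_i^2=O_P(1)$. The difference $S-S_0$ has rank at most one and norm at least $p\|\bar Z\|^2/2$. Hence $\|\bar Z\|=o_P(1)$.

Let $D$ range over the symmetric matrices with trace zero and $\|D\|_F\le\sqrt p$. Then
$$\frac{\|S-\tau I\|_F}{\sqrt p}=\sup_D\frac1n\sum_iw_iR_i^2\,\theta_i^TD\theta_i\le\max_iw_iR_i^2\cdot\sup_D\frac1n\sum_i|\theta_i^TD\theta_i|.$$
By (4.1), $E|\theta^TD\theta|\lesssim p^{-1/2}$. By symmetrization and (a), the last supremum has expectation $\lesssim p^{-1/2}+(p/n)^{1/2}$. Thus $\|S_0-\tau I\|_F=o_P(\sqrt p)$, and $A'=\tau S_0^{-1}$ satisfies (C1) and (C2).

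By (3.2), the empirical distribution of the distances $\|Z_i-\bar Z\|_{A'}$ converges to $F$ in probability. Since $h/n\to1/2$, the $h$th smallest distance tends to $1$. Hence $A_n=(1+o_P(1))A'$. □

If $\max_iR_i=O_P(1)$, as for normal data with $\log n=O(p)$, every subset of at least half the observations qualifies, however it was selected. This covers the MCD subset and the subset returned by any approximate algorithm.

In general, given measures of outlyingness $r_i$ with $h$th smallest value $r_{(h)}$, put
$$w_i=1\quad\text{if }r_i\le r_{(h)},\qquad w_i=(r_{(h)}/r_i)^2\quad\text{otherwise}.\tag{4.4}$$
We consider two choices.

**(SD)** The outlyingness of Stahel (1981) and Donoho (1982),
$$r_i=\sup_{v\neq0}\frac{|v^TX_i-\operatorname{med}_jv^TX_j|}{\operatorname{MAD}(v)},$$
where $\operatorname{MAD}(v)$ is the $h$th smallest absolute deviation of the $v^TX_j$ from their median.

**(RW)** The distances $r_i=\|X_i-t_0\|_{C_0^{-1}}$ for any affine equivariant pair $(t_0,C_0)$ such that $\|B^{-1}(t_0-\mu)\|$ and the condition number of $B^TC_0^{-1}B$ are $O_P(1)$.

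In (RW) neither $t_0$ nor $C_0$ has to be consistent. This contrasts with fixed dimension, where reweighting does not even improve the rate of the initial estimator [Lopuhaä (1999)].

**COROLLARY 4.1.** *Assume (R), (M), $p\to\infty$ and $p/n\to0$. Let $C_n$ be given by (4.2) and (4.4), with (SD) or (RW). Suppose that $Y$ is symmetric or that $p^2/n\to\infty$. Then (3.7) holds. For balanced $a$, the statistic (3.9) is asymptotically standard normal, and*
$$\sqrt{np}\,a^TT_n\to N(0,\gamma)\quad\text{in distribution},\qquad\gamma=\frac{\int\psi^2\,dF}{(\int u\,dF)^2}.$$

PROOF. There are a random $\lambda>0$ and $L=O_P(1)$ such that, for all $i$,
$$R_i/L-L\le\lambda r_i\le L(R_i+1).\tag{4.5}$$
For (RW) this is immediate. For (SD), work in standardized coordinates. By (4.3), the medians are $O(p^{-1/2})$ and $\operatorname{MAD}(v)$ is of exact order $p^{-1/2}$, uniformly over unit $v$. So (4.5) holds with $\lambda=p^{-1/2}$.

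By (4.5) and tightness, $\lambda r_{(h)}=O_P(1)$. If $R_i\ge2L^2$, then $w_iR_i^2\le4L^2(\lambda r_{(h)})^2$. Otherwise $w_iR_i^2\le4L^4$. Thus Theorem 4.1 applies. By symmetry or by Lemma 4.1, $\sqrt n\|b(A_n)\|=o_P(1)$.

It remains to apply Theorems 3.1 and 3.2(i). Clearly $\beta\to\int u\,dF$. The difference $p\psi(R)^2(a^T\theta)^2-\psi(s)^2(a^TY)^2$ tends to zero in probability and is bounded in $L_2$. Also $p(a^Tb(I))^2\lesssim1/p$ by Lemma 4.1. Hence $\sigma^2\to\int\psi^2dF>0$. □

At the normal distribution $F$ is the point mass at $1$. Every $a$ is balanced and $\gamma=1$, the value for the sample mean, for every $\rho$ satisfying (R). Such a gain in efficiency with the dimension is familiar for S-estimators in the iterated limit where $n\to\infty$ first [Rocke (1996)].

For a fixed normal scale mixture with $Es^{-2}<\infty$, the choice $u(y)=1/(\eta+y^2)$ gives $\gamma\le1/E(\eta+s^2)^{-1}$. As $\eta\downarrow0$ this tends to $1/Es^{-2}$. That is the asymptotic variance of the maximum likelihood estimator that knows $\Sigma$ and all the scales $s_i$.

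**REMARK.** Theorem 3.1 puts no restriction on $p$, but affine equivariance does. At the normal distribution, with $p/n\to\alpha\in(0,1)$, no affine equivariant $C_n$ satisfies both (C1) and (C2).

To see this, take $B=I$ and write the centred data matrix as $UW^{1/2}$, where $pW$ is Wishart and independent of $U$. By equivariance $C_n=W^{1/2}DW^{1/2}$, with $D$ a function of $U$. Given $D$, the ratio $p\operatorname{tr}C_n/\operatorname{tr}D$ is a convex combination of $\chi^2_{n-1}$ variables. Likewise, $\operatorname{tr}C_n^{-1}/(p\operatorname{tr}D^{-1})$ is a convex combination of reciprocals of $\chi^2_{n-p}$ variables. Both concentrate in $L_1$, and $\operatorname{tr}D\operatorname{tr}D^{-1}\ge p^2$. Hence
$$p^{-2}\operatorname{tr}C_n\operatorname{tr}C_n^{-1}\ge(1-\alpha)^{-1}+o_P(1),$$
whereas (C1) and (C2) force the limit $1$. So the range $p=o(n)$ in Theorem 4.1 cannot be extended to proportional growth.

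## 5. Robustness

We use the replacement breakdown point $\varepsilon^*$ of Donoho and Huber (1983). A covariance estimator breaks down when an eigenvalue can be driven to $0$ or $\infty$. Results of the following kind are known for Stahel–Donoho estimators [Tyler (1994)] and for reweighted estimators [Lopuhaä and Rousseeuw (1991)]. We include the short proof for the version used here.

**THEOREM 5.1.** *Assume (R). Let the sample be in general position, with $n>p$, and let $C_n$ be given by (4.2) and (4.4). With (SD),*
$$\varepsilon^*(t_n)\ge\varepsilon^*(C_n)\ge\lfloor(n-p+1)/2\rfloor/n.$$
*With (RW), the same holds with the right side replaced by its minimum with $\varepsilon^*(t_0)$ and $\varepsilon^*(C_0)$.*

PROOF. The first inequality is Theorem 4.1 of Lopuhaä (1992). For the second, replace $k\le\lfloor(n-p-1)/2\rfloor$ points. At least $h>n/2$ original points remain, and any $h$ points of the new sample include $p+1$ original ones. All bounds below are uniform over the replacements.

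For (SD), the medians are bounded over unit vectors $v$. So is $\operatorname{MAD}(v)$, and by general position it is also bounded away from zero. Hence (4.5) holds with $\lambda=1$, a constant $L$, and $\|X_i\|$ in place of $R_i$. The same is true for (RW), as long as $t_0$ and $C_0$ do not break down.

It follows that $r_{(h)}$ and all $w_i\|X_i\|^2$ are bounded. Hence $\bar X_w$ and $V_n$ are bounded. At least $p+1$ original points have weight one, so the smallest eigenvalue of $V_n$ is bounded away from zero. Finally, $\hat s$ is bounded because $h$ original points remain. It is bounded away from zero because $p+1$ original points cannot all be close to $\bar X_w$. □

The bound for (SD) is the largest possible for an affine equivariant covariance estimator [Davies (1987)]. It tends to $1/2$ throughout the range of Corollary 4.1. As in fixed dimension, the leading term of (3.7) is an average of bounded functions of the observations. The breakdown point is a qualitative guarantee, however, and we do not claim a bound on the contamination bias that is uniform in $p$.

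## References

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

CATOR, E. A. and LOPUHAÄ, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* **18** 520–551.

COUILLET, R., PASCAL, F. and SILVERSTEIN, J. W. (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.* **139** 56–78.

DAVIES, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.* **15** 1269–1292.

DIAKONIKOLAS, I. and KANE, D. M. (2023). *Algorithmic High-Dimensional Robust Statistics.* Cambridge Univ. Press.

DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Harvard Univ.

DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, Calif.

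LI, W., WANG, Q., YAO, J. and ZHOU, W. (2019). On eigenvalues of a high-dimensional spatial-sign covariance matrix. arXiv:1901.10549.

LI, W. and XU, Y. (2022). Asymptotic properties of high-dimensional spatial median in elliptical distributions with application. *J. Multivariate Anal.* **190** 104975.

LOPUHAÄ, H. P. (1992). Highly efficient estimators of multivariate location with high breakdown point. *Ann. Statist.* **20** 398–413.

LOPUHAÄ, H. P. (1999). Asymptotics of reweighted estimators of multivariate location and scatter. *Ann. Statist.* **27** 1638–1665.

LOPUHAÄ, H. P. (2023). Highly efficient estimators with high breakdown point for linear models with structured covariance matrices. arXiv:2208.00715.

LOPUHAÄ, H. P. and ROUSSEEUW, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

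ROCKE, D. M. (1996). Robustness properties of S-estimators of multivariate location and shape in high dimension. *Ann. Statist.* **24** 1327–1345.

RUDELSON, M. and VERSHYNIN, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

SMUCLER, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

STAHEL, W. A. (1981). Robuste Schätzungen: Infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen. Ph.D. thesis, ETH Zürich.

TIKHOMIROV, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* **2018** 6254–6289.

TYLER, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22** 1024–1044.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

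YAN, G., FENG, L. and ZHANG, X. (2025). High-dimensional Hettmansperger–Randles estimator and its applications. arXiv:2505.01669.

ZHAO, P., FENG, L. and WANG, X. (2026). Cauchy-combined Hettmansperger–Randles location tests in high dimensions. arXiv:2610.04251.

ZUO, Y., CUI, H. and HE, X. (2004). On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.* **32** 167–188.
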